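# A Sharp Query Threshold for Counting the Components of Mixtures of Bernoulli Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic mixture of $r$ Bernoulli product distributions on $n$ variables can be reconstructed from $O(nr^2)$ evaluations of its probability generating polynomial (PGP). We ask how many evaluations it takes merely to find $r$. The answer does not depend on $n$ and equals $r\log_2 r\pm O(r\log\log r)$. Our main contribution is the lower bound. It holds for randomized adaptive algorithms with unlimited computing power, even if they may ask for the exact expectation of any function. The same threshold governs parameter recovery: below it not one weight or marginal can be determined, and just above it all the weights can. As a by-product, we show that the maximal rank of a real or complex $2\times\cdots\times2$ tensor of order $n$ is $(1+o(1))2^n/n$. This halves the best upper bound known to us.

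## 1. Introduction

A mixture of product distributions explains the dependencies among observed bits by one hidden label. The first thing to learn about such a model is how many values the label takes. Agarwal, Dutta & Bläser (2026) study these mixtures when the PGP is available as an oracle, for example through a probabilistic generating circuit. They recover a generic mixture with $O(nr^2)$ queries. To find $r$, they run the whole reconstruction for each candidate value and verify the result (their Remark 1.6).

**Guiding Question.** *How many oracle queries are needed to count the components of a mixture?*

There are two natural guesses. If the variables are identically distributed within each component, a Hankel determinant finds $r$ from $2r$ moments. In general, one can compute the rank of a moment matrix, which takes $(r+1)^2$ queries. We show that the truth lies strictly between these guesses, and we determine it including the leading constant.

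**Model.** An *$r$-mixture* has the PGP

$$f(x)=\sum_{i=1}^r\mu_i\prod_{j=1}^n\big((1-p_{ij})x_j+p_{ij}\big),\tag{1}$$

where $\mu_i>0$, $\sum_i\mu_i=1$ and $p_i=(p_{i1},\dots,p_{in})\in(0,1)^n$. A *PGP query* returns $f(x)$ exactly at a chosen $x\in\mathbb R^n$. "Generic" means outside a proper algebraic subset of the parameters, and "almost every" refers to Lebesgue measure on them. All logarithms have base 2.

**Linear queries.** Our lower bounds allow a stronger oracle. A *linear query* names a multilinear polynomial $\lambda$ in $n$ variables and returns $\sum_i\mu_i\lambda(p_i)$. Equivalently, it returns the expectation of an arbitrary real function on $\{0,1\}^n$. PGP values, moments and probabilities of events are all linear queries. We assume only that the queries and the output are Borel functions of the random seed and the earlier answers.

### 1.1. Our results

Let $m_r$ be the least integer $m\ge0$ with $2^m>r(m+1)$. Then $m_r=\log r+\log\log r+O(1)$.

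**Theorem 1.1** (Counting).

**(a)** *There is a deterministic algorithm which, without any prior bound on $r$, outputs $r$ on a generic $r$-mixture with $n\ge m_r$ variables. It makes $r(m_r+1)+1$ PGP queries, and these form an initial segment of one fixed list of Boolean points.*

**(b)** *Let $r$ be sufficiently large, and let $n$, $R>r$ and $\delta>0$ be arbitrary. Suppose that a randomized adaptive algorithm accepts almost every $r$-mixture and rejects almost every $R$-mixture, each with probability at least $\frac12+\delta$. Then it needs more than $r(\log r-9\log\log r)$ linear queries.*

**(c)** *If the algorithm in (b) is non-adaptive, it needs $r(\log r+\log\log r-O(1))$ linear queries.*

A counting algorithm becomes a test as in (b) when we stop it once it exceeds its budget for $r$ components. So (a) is optimal up to a factor $1+o(1)$. Since $R$ is arbitrary, telling $r$ from a vastly larger number is no cheaper than telling it from $r+1$.

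**Theorem 1.2** (All or nothing). *Suppose that $r$ is known and sufficiently large.*

**(a)** *Let $m=\log r+\log\log r+O(1)$ be the least positive integer with $2^{m-1}\ge rm$, and let $n\geq m$. For a generic $r$-mixture, $r(m+1)+1$ random PGP queries almost surely determine all the weights, together with all component marginals of any $m$ chosen variables.*

**(b)** *Let an algorithm make at most $r(\log r-9\log\log r)$ linear queries and then output a real number. For almost every $r$-mixture, the probability that this number equals some $\mu_i$ or some $p_{ij}$ is zero.*

The construction behind the lower bounds also has a consequence for tensor rank.

**Theorem 1.3** (Maximal rank). *Let $N$ be sufficiently large. Over $\mathbb R$ or $\mathbb C$, every consistent system of $N$ linear equations in the entries of a $2\times\cdots\times2$ tensor, of any order, has a solution of rank at most $N/(\log N-7\log\log N)$. In particular, for large $n$, the maximal rank of such a tensor of order $n$ lies between $2^n/(n+1)$ and $2^n/(n-7\log n)$.*

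*Remark* 1.4. Our results concern queries. The algorithm of Theorem 1.1(a) uses $2^{O(r\log^2r)}$ arithmetic operations, independently of $n$. We do not know how to reach the threshold in polynomial time.

*Remark* 1.5. The lower bounds are for real parameters with no separation assumption. They do not apply to exact answers about parameters of fixed bit length, where one long answer can encode the whole mixture.

*Remark* 1.6. The threshold is the same for every finite alphabet, and the logarithm keeps base 2. Merging letters gives the upper bound. For the lower bound, expectations under a categorical product distribution are again multilinear in its free parameters, and our proof works on any open set of parameters.

### 1.2. Related works

**Counting and identifying components.** Hankel determinants are a classical way to count components (Lindsay, 1989). Kasahara & Shimotsu (2014) use matrix ranks for multivariate mixtures. Allman, Matias & Rhodes (2009) show that $2\lceil\log r\rceil+1$ variables suffice for generic identifiability, and Bocci & Chiantini (2013) reduce this to $\log r+\log\log r+O(1)$. It is also known that a general point of a $d$-dimensional variety is determined by $d+1$ general measurements (Breiding et al., 2023). Our upper bounds are short consequences of these ideas.

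**Secant varieties and maximal rank.** The generic rank of complex binary tensors of order $n$ is $\lceil2^n/(n+1)\rceil$ (Catalisano, Geramita & Gimigliano, 2011). Blekherman & Teitler (2015) bound the maximal rank by twice the generic rank. Buczyński & Michałek (2026) recently removed this factor of two, asymptotically, for three-way tensors. Theorem 1.3 does so for binary tensors of growing order. Our degeneration to monomials is a standard device, close to the method of Draisma (2008).

**Rank from linear measurements.** Balcan et al. (2019) and Rashtchian, Woodruff & Zhu (2020) prove quadratic lower bounds for testing matrix rank in several measurement models. Theorem 1.1(a) shows that such bounds do not carry over to mixtures.

### 1.3. Our perspective and comparison

Work on identifiability usually fixes the observations, typically a full marginal table, and asks what they determine. Here the algorithm designs its observations. It may spread them over arbitrarily many variables and choose each one after seeing the last answer. A lower bound must therefore cover every linear projection of the model, including those with defective secant varieties. It must also cover projections that depend on the hidden parameters, to which the usual genericity arguments do not apply. We know of no earlier lower bound for this problem that is superlinear in $r$, even for non-adaptive PGP queries.

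## 2. Proof idea and algorithm overview

Let $\mathcal P$ be the space of multilinear polynomials in $p=(p_1,\dots,p_n)$, and write $p^A=\prod_{j\in A}p_j$. Its dual $\mathcal P^*$ is the space of $2\times\cdots\times2$ tensors, and evaluation at a point is a tensor of rank one. For a list $\theta=(\mu_i,p_i)_{i\le r}\in\mathbb C^{r(n+1)}$ of unconstrained weights and points, define $f_\theta\in\mathcal P^*$ by

$$f_\theta(\lambda)=\sum_{i=1}^r\mu_i\lambda(p_i).$$

Let $\sigma_r$ be the Zariski closure of the set of all $f_\theta$.

**The algorithm.** On $m$ variables there are $2^m$ moments and only $r(m+1)$ parameters. Once $m$ slightly exceeds $\log r$, some $r(m+1)+1$ moments satisfy a relation that larger mixtures violate.

The lower bound has to overcome two obstacles.

**(1) A clever set of queries might expose fewer parameters.** A space of $\ell$ multilinear polynomials has $\ell$ distinct leading monomials. These are vertices of a cube, so their affine hull has dimension at least $\log\ell$. It follows that moving one generic component changes the answers in at least $1+\log\ell$ independent directions. Repeating this, about $N/\log N$ components can absorb any small change in $N$ fixed answers. In particular, they can hide additional light components.

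**(2) Adaptive queries need not be generic for the input.** Adaptivity really helps. For $r=1$, one query reveals the root of the factor containing $x_1$, and a second query at that root detects any generic larger mixture. When $n\ge r$, every $r$-mixture has a point at which all its components vanish. We must show that no such special query can be found early.

To do so, we construct large *linear* spaces inside $\sigma_r$. A tangent space to the set of rank-one tensors lies in $\sigma_2$, but using these spaces would lose a factor of two. Instead we observe that the $2^b$ vertices of a subcube sum to a single product, so their $2^b$ tangent spaces together lie in $\sigma_{2^b+1}$ (Section 4). A family of linear spaces keeps one distinguished irreducible piece when it is cut by linear equations. A conjugation argument then transfers the freedom in this piece to *every* component of the set of mixtures consistent with the answers (Section 5).

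## 3. Logarithmically many variables suffice

Order the subsets of $[n]$ by $w(A)=\sum_{j\in A}2^j$. The subsets of $[m]$ then come first, for every $m$. Setting $x_j=0$ for $j\in A$ and $x_j=1$ otherwise in (1) gives the moment $c_A=f_\theta(p^A)$.

---

**Algorithm 1** Counting the components

1. **Input:** Oracle access to $f$.
2. **for** $s=1,2,\dots$ **do**
3. &emsp;Query those of the first $N_s=s(m_s+1)+1$ moments $c_A$ that are not yet known.
4. &emsp;**if** some $\theta\in\mathbb R^{s(m_s+1)}$ reproduces these moments **then return** $s$.
5. **end for**

---

*Proof of Theorem 1.1(a).* We have $N_s\le2^{m_s}$, so round $s$ involves only the first $m_s$ variables. The numbers $N_s$ increase, and the test succeeds at $s=r$. It remains to show that it generically fails for each $s<r$.

Let $\Sigma_k\subseteq\mathbb C^{N_s}$ be the closure of the projection of $\sigma_k$ to these moments. Then $\dim\Sigma_s\le s(m_s+1)<N_s$. Suppose that $\Sigma_{s+1}=\Sigma_s$. Then $\Sigma_s$ is closed under adding elements of the cone $\Sigma_1$, so it contains the span of $\Sigma_1$. That span is $\mathbb C^{N_s}$ because distinct monomials are linearly independent, a contradiction.

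Hence $\Sigma_s\subsetneq\Sigma_{s+1}\subseteq\Sigma_r$, and the $r$-component parameters mapping into $\Sigma_s$ form a proper algebraic subset. This subset is invariant under scaling the weights, so it remains proper when $\sum_i\mu_i=1$. ∎

Line 4 has $O(s\log s)$ equations and unknowns, of degree $O(\log s)$. The time bound in Remark 1.4 follows from the decision procedure of Renegar (1992).

*Proof of Theorem 1.2(a).* Set all other variables to 1, so that we may take $n=m$. Query independent uniform points of $[0,1]^m$. Let $U_j$ be the set of tensors in $\sigma_r$ that agree with $f$ on the first $j$ queries.

Every irreducible component of $U_j$ other than $\{f\}$ contains a tensor different from $f$, and the next query almost surely separates the two. By induction, these components have dimension at most $r(m+1)-j$. Thus $U_{r(m+1)+1}=\{f\}$.

Bocci & Chiantini (2013) prove that for $m\ge6$ and $r\le2^{m-1}/m$, a general point of $\sigma_r$ has a unique decomposition into $r$ tensors of rank one. This decomposition gives the weights and the marginals. ∎

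## 4. Few components absorb any set of queries

### 4.1. Blocks

Fix $I\subseteq[n]$ and $\omega\in\mathbb C^{[n]\setminus I}$. Let $y=(\alpha_u,\beta_u)_{u\in\{0,1\}^I}$, where $\alpha_u\in\mathbb C$ and $\beta_u\in\mathbb C^{[n]\setminus I}$. Define $\Psi_{I,\omega}(y)\in\mathcal P^*$ by

$$\Psi_{I,\omega}(y)(\lambda)=\sum_{u\in\{0,1\}^I}(1+\alpha_u)\,\lambda(u,\omega+\beta_u)-2^{|I|}\lambda\big(\tfrac12,\dots,\tfrac12,\omega\big).\tag{2}$$

This is a combination of $2^{|I|}+1$ evaluations. Multilinearity gives $\Psi_{I,\omega}(0)=0$. The differential at $y=0$ is

$$G_{I,\omega}(y)(\lambda)=\sum_{u\in\{0,1\}^I}\Big(\alpha_u\lambda(u,\omega)+\sum_{j\notin I}\beta_{uj}\,\partial_j\lambda(u,\omega)\Big).\tag{3}$$

We call the image $T(I,\omega)$ of this linear map a *block* of *cost* $2^{|I|}+1$. Since $G_{I,\omega}(y)=\lim_{\varepsilon\to0}\Psi_{I,\omega}(\varepsilon y)/\varepsilon$, a sum of blocks of total cost at most $r$ is a linear subspace of $\sigma_r$.

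The *gain* of a block on a subspace $L\subseteq\mathcal P$ is the codimension in $L$ of the polynomials that the block annihilates.

Choose a basis of $L$ of the form $\lambda^A=p^A+(\text{monomials of smaller weight }w)$, indexed by a family $\mathcal A$ of $\dim L$ distinct sets. For $S\subseteq I$, put $\mathcal A_S=\{A\in\mathcal A:A\cap I=S\}$. For a nonempty family $\mathcal B$, let $d(\mathcal B)$ be the dimension of the affine hull of its indicator vectors. This hull projects injectively to some $d(\mathcal B)$ coordinates, so

$$d(\mathcal B)\ge\log|\mathcal B|.\tag{4}$$

**Lemma 4.1.** *For generic $\omega$, the gain of $T(I,\omega)$ on $L$ is at least $\sum_{S:\,\mathcal A_S\ne\emptyset}\big(1+d(\mathcal A_S)\big)$.*

*Proof.* Write $\lambda=\sum_{S\subseteq I}p^S\lambda_S$, where $\lambda_S$ involves only variables outside $I$. By Möbius inversion, the block is spanned by the functionals $\lambda\mapsto\lambda_S(\omega)$ and $\lambda\mapsto\partial_j\lambda_S(\omega)$. The gain is the rank of the matrix of their values on the basis $\lambda^A$.

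Put $\omega_j=z^{2^j}$ and let $z\to\infty$. After scaling rows and columns, the entries converge:

$$z^{w(S)-w(A)}\lambda^A_S(\omega)\to\mathbf 1[A\cap I=S],$$

$$z^{w(S)-w(A)}\omega_j\,\partial_j\lambda^A_S(\omega)\to\mathbf 1[A\cap I=S,\ j\in A].$$

The limit matrix is a direct sum over $S$. The summand for $S$ has rows $(1,\mathbf 1_{A\setminus I})$ with $A\in\mathcal A_S$, so its rank is $1+d(\mathcal A_S)$. The bound therefore holds for large $z$, and hence for generic $\omega$. ∎

### 4.2. Choosing the blocks

We need a set $I$ for which all the classes $\mathcal A_S$ are large. The following counting version of the Sauer–Shelah lemma is proved in Appendix A.

**Lemma 4.2.** *Let $\ell$ be sufficiently large, let $d\le2\log\ell$, and put $b=\lceil\log\log\ell\rceil$. For every family $\mathcal A$ of $\ell$ subsets of $[d]$, there is a set $I\subseteq[d]$ of size $b$ such that $|\mathcal A_S|\ge\ell\,2^{-4b-1}$ for all $S\subseteq I$.*

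**Proposition 4.3.** *Let $N$ be sufficiently large and $\dim L\le N$. There are blocks with real base points and total cost at most $N/(\log N-7\log\log N)$ such that no nonzero element of $L$ is annihilated by all of them.*

*Proof.* We first show that if $\ell=\dim L$ is large, then some block has

$$\text{gain}/\text{cost}\ \ge\ \log\ell-4\log\log\ell-5.\tag{5}$$

If $d(\mathcal A)\ge2\log\ell$, take $I=\emptyset$. The cost is 2, and Lemma 4.1 gives gain at least $2\log\ell$.

Otherwise, project $\mathcal A$ injectively to $d(\mathcal A)$ coordinates and choose $I$ by Lemma 4.2. By Lemma 4.1 and (4), the gain is at least $2^b(\log\ell-4b)$. The cost is $2^b+1$ and $2^b\ge\log\ell$, so the ratio is at least $\log\ell-4b-1$. This proves (5). In both cases $\omega$ can be real, since real points are Zariski dense.

Now repeatedly choose such a block and replace $L$ by the subspace that it annihilates. While the dimension is at least $N/\log^2N$, the ratio is at least $\log N-6\log\log N-5$. After that, use blocks with $I=\emptyset$, each of cost 2 and gain at least 1. The gains sum to at most $N$, so for large $N$ the total cost is at most

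$$\frac{N}{\log N-6\log\log N-5}+\frac{2N}{\log^2N}\le\frac N{\log N-7\log\log N}.\qquad∎$$

Write $\Psi_\omega(y)$ and $G_\omega(y)$ for the sums of (2) and (3) over the chosen blocks, where $\omega$ and $y$ now list the data of all the blocks. If $\lambda_1,\dots,\lambda_\ell$ is a basis of $L$, the proposition says that

$$y\mapsto\big(G_\omega(y)(\lambda_i)\big)_{i\le\ell}\quad\text{is surjective}.\tag{6}$$

*Proof of Theorem 1.3.* Discard redundant equations and write the system as $g(\lambda_i)=a_i$ for $i\le\ell$, where $g\in\mathcal P^*$ is the unknown. The map $y\mapsto(\Psi_\omega(y)(\lambda_i))_i$ vanishes at 0, and by (6) its differential there is surjective. Its image thus contains $\varepsilon a$ for some $\varepsilon>0$, over either field. For the corresponding $y$, the tensor $\Psi_\omega(y)/\varepsilon$ solves the system, and its rank is at most the total cost.

Taking $N=2^n$ gives the upper bound on the maximal rank. The lower bound holds because tensors of rank at most $s$ form a set of dimension at most $s(n+1)$. ∎

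## 5. Lower bounds for adaptive queries

Let $r$ be sufficiently large, and put $N(r)=\lfloor r(\log r-8\log\log r)\rfloor$. For $N=N(r)$ we have $r\le N\le r^2$, and so $\log N-7\log\log N\ge\log r-8\log\log r$. Thus the blocks of Proposition 4.3 have total cost at most $r$ whenever $\dim L\le N(r)$.

### 5.1. No new answer is predictable

Call answers $a_1,\dots,a_j$ to queries $\lambda_1,\dots,\lambda_j$ *free* if each $a_i$ is transcendental over the field generated over $\mathbb Q$ by $a_1,\dots,a_{i-1}$ and the coefficients of $\lambda_1,\dots,\lambda_i$. Later queries may depend on $a_i$ in any way.

**Lemma 5.1.** *Let $j<N(r)$, let $\lambda_1,\dots,\lambda_{j+1}$ be linearly independent, and let $a_1,\dots,a_j$ be free. Then $\theta\mapsto f_\theta(\lambda_{j+1})$ is nonconstant on every irreducible component of*

$$\mathcal Y_j=\{\theta\in\mathbb C^{r(n+1)}:f_\theta(\lambda_i)=a_i\text{ for all }i\le j\}.$$

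*Proof.* We regard each $\lambda_i$ as a linear function on $\mathcal P^*$. Apply Proposition 4.3 to the span of all $j+1$ queries. Keep the resulting sets $I$ fixed and let $\omega$ vary. Then $G_\omega(y)$ is a polynomial map with integer coefficients, it is linear in $y$, and it takes values in $\sigma_r$. Moreover, (6) holds at some point $\omega_0$.

For $0\le i\le j$, let $\Omega_i$ be the Zariski open set of those $\omega$ for which the forms $y\mapsto G_\omega(y)(\lambda_h)$, $h\le i$, are independent. Let $Z_i$ be the closure of

$$\{G_\omega(y):\ \omega\in\Omega_i,\ \ G_\omega(y)(\lambda_h)=a_h\text{ for all }h\le i\}.$$

These varieties have four properties.

- $Z_i$ is nonempty and irreducible, because the pairs $(\omega,y)$ above form an affine bundle over $\Omega_i$.
- $Z_0\subseteq\sigma_r$, and $Z_i\subseteq Z_{i-1}\cap\{\lambda_i=a_i\}$ for $i\geq1$.
- $\lambda_{i+1}$ is nonconstant on $Z_i$, as we see by taking $\omega=\omega_0$.
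- $Z_i$ is invariant under every field automorphism of $\mathbb C$ that fixes $a_1,\dots,a_i$ and the coefficients of $\lambda_1,\dots,\lambda_i$.

For a set $Y$ of parameters, let $W(Y)$ be the closure of $\{f_\theta:\theta\in Y\}$. We claim that $W(Y)\supseteq Z_i$ for every irreducible component $Y$ of $\mathcal Y_i$. The lemma follows from the case $i=j$ and the third property.

For $i=0$ the claim reads $\sigma_r\supseteq Z_0$. For $i\ge1$, the variety $Y$ is a component of $Y'\cap\{f_\theta(\lambda_i)=a_i\}$ for some component $Y'$ of $\mathcal Y_{i-1}$. By induction, the irreducible variety $W'=W(Y')$ contains $Z_{i-1}$. So $\lambda_i$ is nonconstant on $W'$, and $\dim Y=\dim Y'-1$. Choose a component $W_1$ of $W'\cap\{\lambda_i=a_i\}$ that contains $Z_i$. Then $\dim W_1=\dim W'-1$.

Let $k$ be the algebraic closure of the field generated by $a_1,\dots,a_{i-1}$ and the coefficients of $\lambda_1,\dots,\lambda_i$. Let $K$ be the algebraic closure of $k(a_i)$. Both fields are countable. The varieties $Y'$ and $W'$ are defined over $k$, while $Y$ and $W_1$ are defined over $K$. Pick points $\theta\in Y$ and $g\in W_1$ that are generic over $K$.

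The number $a_i$ lies in $k(\theta)$ and is transcendental over $k$. Hence $\theta$ has transcendence degree $\dim Y+1=\dim Y'$ over $k$. So $\theta$ is generic in $Y'$ over $k$, and $f_\theta$ is generic in $W'$ over $k$. The same count shows that $g$ is generic in $W'$ over $k$.

There is therefore an automorphism $\tau$ of $\mathbb C$ fixing $k$ with $\tau(g)=f_\theta$. Both tensors take the value $a_i$ on $\lambda_i$, so $\tau$ fixes $a_i$. It thus preserves $K$ and $Z_i$.

Let $q$ be a polynomial over $K$ that vanishes at $f_\theta$. Then $\tau^{-1}q$ vanishes at $g$, and hence on $W_1\supseteq Z_i$. So $q$ vanishes on $\tau(Z_i)=Z_i$. Since $W(Y)$ is defined over $K$ and contains $f_\theta$, it contains $Z_i$. ∎

### 5.2. From unpredictability to indistinguishability

A *strategy* of length $N$ is a sequence of Borel maps $\lambda_j=\lambda_j(a_1,\dots,a_{j-1})$, $j\le N$, whose values are linearly independent real queries for every sequence of answers. The vector of answers is its *transcript*. The next proposition follows from Lemma 5.1 and the coarea formula. Its proof is in Appendix B.

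**Proposition 5.2.** *Fix a strategy of length $N\le N(r)$, and let $\theta\in\mathbb R^{r(n+1)}$ have a continuous density. For each real $g\in\mathcal P^*$, the transcript on the input $f_\theta+g$ has a density $\rho_g$ on $\mathbb R^N$. The map $g\mapsto\rho_g$ is continuous in $L^1$.*

To apply it, we extend an algorithm to unnormalized positive weights. It first asks $\lambda_1=1$ and then divides every later answer by $a_1$.

After fixing the seed, we turn the algorithm into a strategy. If it stops early, or asks a query whose answer follows linearly from earlier ones, we ask instead for the first monomial outside the span of the earlier queries. We stop if that span is all of $\mathcal P$. An algorithm with at most $r(\log r-9\log\log r)$ queries thus becomes a strategy of length at most $N(r-1)\le N(r)$.

*Proof of Theorem 1.1(b).* Draw $r$ components $\theta$ and $R-r$ components $\theta'$ independently from a continuous density supported on positive weights and marginals in $(0,1)$. For each $\varepsilon>0$, the input $f_\theta+\varepsilon f_{\theta'}$ normalizes to an $R$-mixture whose parameters have a density. It is therefore accepted with probability at most $\frac12-\delta$. Likewise, $f_\theta$ is accepted with probability at least $\frac12+\delta$.

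Suppose that the algorithm makes at most $r(\log r-9\log\log r)$ queries. Fix the seed and $\theta'$. By Proposition 5.2, the total variation distance between the two transcripts tends to zero with $\varepsilon$. By dominated convergence, so does the difference of the two overall acceptance probabilities. This is a contradiction. ∎

*Remark* 5.3. Small weights are not essential. Apply Proposition 5.2 to $r-1$ components, and let $g$ be a cluster of $R-r+1$ components whose marginals converge to a common point. This gives the same bound with all weights at least $1/(2R)$.

*Proof of Theorem 1.2(b).* Fix the seed. Draw the components independently from a continuous density that is positive exactly on $(0,\infty)\times(0,1)^n$. Condition on the $i$-th component, and call its contribution $g$. By Proposition 5.2 for the other $r-1$ components, the transcript $a$ has a density. Hence the joint law of $(\mu_i,p_i,a)$ is absolutely continuous.

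Let $o(a)$ be the output. By Fubini's theorem, the sets $\{p_{ij}=o(a)\}$ and $\{\mu_i=a_1o(a)\}$ are Lebesgue null, so they have probability zero. A union over $i$ and $j$, followed by integration over the seed, finishes the proof. ∎

Theorem 1.1(c) is proved in Appendix C.

## 6. Conclusion and future directions

Counting the components of a generic Bernoulli mixture takes $(1+o(1))r\log r$ queries, and so does finding its weights. Neither adaptivity, randomness, additional variables nor arbitrary linear queries change the leading constant.

The main open problem is computational. In polynomial time we know only the $O(r^2)$ queries of the moment matrix, and it would be interesting to reach $r^{2-\varepsilon}$ for generic mixtures. It also remains to find the second-order term for adaptive algorithms, and the query complexity under quantitative separation assumptions.

## References

- Agarwal, S., Dutta, P., and Bläser, M. Fast reconstruction of mixtures of Bernoulli product distributions. *ICML*, 2026.
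- Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- Alon, N. On the density of sets of vectors. *Discrete Math.*, 1983.
- Balcan, M.-F., Li, Y., Woodruff, D. P., and Zhang, H. Testing matrix rank, optimally. *SODA*, 2019.
- Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Math. Ann.*, 2015.
- Bocci, C. and Chiantini, L. On the identifiability of binary Segre products. *J. Algebraic Geom.*, 2013.
- Breiding, P., Gesmundo, F., Michałek, M., and Vannieuwenhoven, N. Algebraic compressed sensing. *Appl. Comput. Harmon. Anal.*, 2023.
- Buczyński, J. and Michałek, M. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.
- Catalisano, M. V., Geramita, A. V., and Gimigliano, A. Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\ge5$. *J. Algebraic Geom.*, 2011.
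- Draisma, J. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.
- Frankl, P. On the trace of finite sets. *J. Combin. Theory Ser. A*, 1983.
- Kasahara, H. and Shimotsu, K. Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. R. Stat. Soc. B*, 2014.
- Lindsay, B. G. Moment matrices: applications in mixtures. *Ann. Statist.*, 1989.
- Rashtchian, C., Woodruff, D. P., and Zhu, H. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. *RANDOM*, 2020.
- Renegar, J. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.

## A. Finding balanced coordinates

We prove Lemma 4.2 by the shifting method of Alon (1983) and Frankl (1983). The shift in coordinate $i$ replaces each member $A\ni i$ by $A\setminus\{i\}$, unless that set is already in the family. It preserves the size of the family.

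For a fixed $I$, a shift cannot increase $\min_{S\subseteq I}|\mathcal A_S|$. If $i\notin I$, no class changes size. If $i\in I$ and $i\notin S$, the new class of $S\cup\{i\}$ consists of those $A\in\mathcal A_{S\cup\{i\}}$ for which $A\setminus\{i\}\in\mathcal A_S$. It is no larger than either of these two old classes.

Repeated shifting ends in a downward closed family $\mathcal D$. Its smallest class is $\mathcal D_I$, because deleting $I\setminus S$ maps $\mathcal D_I$ injectively into $\mathcal D_S$. It therefore suffices to find a set $I$ of size $b$ contained in at least $\ell\,2^{-4b-1}$ members of $\mathcal D$.

By the entropy bound, at most $2^{0.47d}\le\ell^{0.94}\le\ell/2$ subsets of $[d]$ have size at most $d/10$. So at least $\ell/2$ members of $\mathcal D$ are larger. Since $d\ge\log\ell$ and $\ell$ is large, we have $b\le3d/80$. A uniformly random $b$-subset of $[d]$ lies in a given large member with probability at least $(1/10-b/d)^b\ge16^{-b}$. Averaging gives the required $I$. ∎

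## B. The density of an adaptive transcript

We prove Proposition 5.2. Put $D=r(n+1)$. For a tuple $\Lambda=(\lambda_1,\dots,\lambda_j)$ of real queries and $c\in\mathbb R^j$, define

$$F_\Lambda(\theta)=(f_\theta(\lambda_i))_{i\le j},\qquad J_\Lambda=\sqrt{\det(dF_\Lambda\,dF_\Lambda^{\top})},$$

$$M(\Lambda,c)=\{\theta\in\mathbb R^D:F_\Lambda(\theta)=c,\ J_\Lambda(\theta)>0\}.$$

The last set is a manifold of dimension $D-j$, possibly empty. Equip it with the measure $d\nu=d\mathrm{vol}/J_\Lambda$.

For continuous $\psi\ge0$, the integral $\int_{M(\Lambda,c)}\psi\,d\nu$ is lower semicontinuous in $(\Lambda,c)$. Indeed, a partition of unity on $\{(\Lambda,\theta):J_\Lambda(\theta)>0\}$ and the implicit function theorem express it as a countable sum of nonnegative continuous functions. The same decomposition shows that it is Borel when $\psi$ is Borel.

For $a\in\mathbb R^j$, let $\Lambda(a)$ be the first $j$ queries of the strategy when the answers are $a$. Let $E_j$ be the set of $\theta$ for which the first $j$ queries made on $f_\theta$ satisfy $J_\Lambda(\theta)>0$. Then $\mathbb R^D=E_0\supseteq E_1\supseteq\cdots$, and $M(\Lambda(a),a)$ is the set of points of $E_j$ with answers $a$.

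**Step 1: an adaptive coarea formula.** We claim that for every Borel $\psi\ge0$,

$$\int_{E_j}\psi\,d\theta=\int_{\mathbb R^j}\int_{M(\Lambda(a),a)}\psi\,d\nu\,da.\tag{7}$$

This is trivial for $j=0$. For the inductive step, apply the case $j-1$ to $\psi\mathbf 1_{E_j}$. On each manifold of that case, the next query $\lambda_j$ is fixed. The gradient of $f_\theta(\lambda_j)$ along the manifold has norm $J_{(\lambda_1,\dots,\lambda_j)}/J_{(\lambda_1,\dots,\lambda_{j-1})}$. The ordinary coarea formula for this function, on the open set where the gradient is nonzero, gives (7).

**Step 2: almost every $\theta$ lies in $E_N$.** Let $j<N$. Given the earlier answers, freeness excludes only countably many values of the next one. So almost every $a\in\mathbb R^j$ is free. Fix such an $a$, which also fixes $\lambda_{j+1}$.

Each point of $M(\Lambda(a),a)$ is a smooth point of a component $Y$ of $\mathcal Y_j$ of complex dimension $D-j$. If the point is not in $E_{j+1}$, then the differential of $f_\theta(\lambda_{j+1})$ vanishes there along $Y$. By Lemma 5.1, this function is nonconstant on $Y$, so such points lie in a proper subvariety of $Y$. The real points of that subvariety have dimension less than $D-j$, and hence $\nu$-measure zero. By (7), the set $E_j\setminus E_{j+1}$ is null.

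**Step 3: continuity.** Let $\varphi$ be the density of $\theta$. Running the strategy on $f_\theta+g$ amounts to running on $f_\theta$ another strategy, which adds $g(\lambda_j)$ to each answer before proceeding. Steps 1 and 2 apply to that strategy too.

The two transcripts are related by $c=a-g(\Lambda(a))$. This map changes $a_j$ by a function of $a_1,\dots,a_{j-1}$, so it is a bijection that preserves Lebesgue measure. Consequently, the transcript on $f_\theta+g$ has the probability density

$$\rho_g(a)=\int_{M(\Lambda(a),\ a-g(\Lambda(a)))}\varphi\,d\nu.$$

If $g\to g_0$, lower semicontinuity gives $\liminf\rho_g(a)\ge\rho_{g_0}(a)$ for every $a$. By dominated convergence,

$$\|\rho_g-\rho_{g_0}\|_1=2\int(\rho_{g_0}-\rho_g)_+\,da\to0.\qquad∎$$

## C. Non-adaptive algorithms

We prove Theorem 1.1(c). Once the seed is fixed, the queries $\Lambda$ are fixed. Let $L$ be their span and $N$ its dimension. The block $T(\emptyset,\omega)$ is the image of the differential of a single component of weight 1 at the point $\omega$. By Lemma 4.1 and (4), its gain on a space of dimension $\ell\ge1$ is generically at least $1+\log\ell$.

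Choose such points greedily until no nonzero element of $L$ is annihilated by all their blocks. For $0\le i\le\frac12\log N$, at most $1+N2^{-i-1}/(\log N-i)$ steps begin with the remaining dimension in $(N/2^{i+1},N/2^i]$. At most $\sqrt N$ steps follow. Using $1/(\log N-i)\le1/\log N+2i/\log^2N$, the number of points is at most

$$\frac N{\log N}+\frac{2N}{\log^2N}+O(\sqrt N)\le\frac N{\log N-O(1)}.$$

This is at most $r$ whenever $N\le r(\log r+\log\log r-C)$, for a suitable absolute constant $C$. In that case $dF_\Lambda$ has rank $N$ at one $\theta$, and hence at almost every $\theta$.

This replaces Step 2 of Appendix B, so Proposition 5.2 holds for non-adaptive strategies of this length. The proof of Theorem 1.1(b) now applies unchanged. ∎
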